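\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ts}{\mathsf{s}}
\newcommand{\tw}{\mathsf{w}}
\newcommand{\tm}{\mathsf{m}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\title{Separating similar from disjoint sets of arbitrary size:\\
$b$-bit MinHash is optimal only at Jaccard threshold $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SparseHash has a higher collision probability than 1-bit MinHash when all sets have one prescribed size. We ask whether such a gain is possible for sets of arbitrary size. We consider all $b$-bit hashes under which disjoint sets collide with probability $2^{-b}$, and we assume ideal randomness. For every $b$, we prove that $b$-bit MinHash maximizes the collision probability guaranteed at a Jaccard threshold $J_0\in(0,1)$ if and only if $J_0=1/2$. On every finite universe, one hash matches it on nested and on disjoint pairs and strictly beats it on all other pairs, with a gain that depends on the universe. We then require the collision probability to be a function of the Jaccard coefficient alone. For every $J_0<1/2$ we construct such a one-bit hash, on all finite sets, that beats 1-bit MinHash throughout $(0,J_0]$, and we show that none beats it at $1/2$. The gains in these constructions are strict but small. A simpler hash gains a factor $4/\pi$ in correlation as the similarity tends to zero.
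\end{abstract}

\section{Introduction}\label{sec:intro}
Large collections of documents or genomes are usually compared through short random signatures. When the objects are sets, the usual measure of similarity is the Jaccard coefficient $J=|S\cap T|/|S\cup T|$, and the usual signature is MinHash \cite{broder}. To save space, each MinHash value is reduced to one of $q=2^b$ symbols \cite{charikar,likonig}. Two sets then collide with probability $1/q+(1-1/q)J$, whatever their sizes.

Valsesia et al.\ \cite{sparsehash} study an alternative, SparseHash, in which a bit records whether the set meets a sparse random subset of the universe. If the density of that subset is tuned to the common size of the two sets, they collide with probability $2^{(J-1)/(J+1)}$. This equals $1/2$ for disjoint sets, as for 1-bit MinHash, and exceeds $(1+J)/2$ for all $0<J<1$. Proposition 1 of \cite{sparsehash} concludes that locality sensitive hashing (LSH) then needs fewer tables.

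Real collections contain sets of very different sizes. In the genomic experiment of \cite{sparsehash}, the sizes span more than four orders of magnitude. This leads to the question studied here: can $b$-bit MinHash be beaten by a hash that works for all sizes at once, with the same alphabet and the same collision probability on disjoint sets? Our answers are the following.

\begin{itemize}
\item \emph{Thresholds.} For every $q\ge2$, the collision probability guaranteed for all pairs with $J\ge J_0$ can be strictly increased for every $J_0\in(0,1)$ other than $1/2$. At $1/2$ it cannot (Theorem~\ref{thm:threshold}). The gain does not depend on the universe or on the set sizes.

\item \emph{Domination.} On every finite universe, a single $q$-valued hash is never worse than $q$-valued MinHash and is strictly better on every pair that is neither nested nor disjoint. These two exceptions are unavoidable (Theorem~\ref{thm:finite}). Here the gain depends on the universe.

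\item \emph{Embeddings of the Jaccard coefficient.} For every $J_0<1/2$ there is a one-bit hash whose collision probability depends on $J$ alone and exceeds $(1+J)/2$ on all of $(0,J_0]$ (Theorem~\ref{thm:exact}). No hash whose collision probability depends on $J$ alone beats MinHash at any of the points $1/2,2/3,3/4,\dots$ (Theorem~\ref{thm:limit}).
\end{itemize}

The constructions use SparseHash measurements at geometrically spaced densities. They locate the sparsest measurement that is nonzero and hash the few items that it sees. This turns a rule that is good on sets of at most three items into a hash that is good on sets of every size. The resulting gains settle questions of optimality, but they are numerically small.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:window} describes the construction and Section~\ref{sec:theory} analyzes it. Section~\ref{sec:values} evaluates the formulas, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

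\section{Related work}\label{sec:related}
MinHash is due to Broder \cite{broder}. Charikar \cite{charikar} reduced hashes to one bit and observed that disagreement probabilities obey the triangle inequality. Our impossibility results use this observation. Li and K\"onig \cite{likonig} developed $b$-bit MinHash. We use its idealized form, in which the minimizing element receives a uniformly random label. Chierichetti and Kumar \cite{ck} showed that the functions preserving every hashable similarity are, up to scaling, probability generating functions. Those that vanish at zero never exceed the identity, so they cannot produce the gains sought here.

Several optimality results for MinHash concern other models. Pagh, St\"ockel and Woodruff \cite{psw} bound the order of magnitude of the space needed to estimate intersections. O'Donnell, Wu and Zhou \cite{owz} bound the LSH exponent at small distances. Bavarian et al.\ \cite{bavarian} study hashes that must output an element of the set. In the other direction, Christiani and Pagh \cite{cp} and Ahle and Knudsen \cite{ak} obtain faster similarity search than MinHash allows. Their filters are tuned to the set sizes and are not $b$-bit hashes. We are not aware of an earlier determination of the thresholds at which $b$-bit MinHash is optimal.

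Geometrically spaced measurements go back to Flajolet and Martin \cite{fm}, and random offsets are used to make them scale invariant in \cite{pw}. Ertl \cite{ertl} uses the index of the first nonzero measurement as a similarity hash. Its collision probability depends on the ratio of the set sizes as well as on $J$. The logarithmic distribution in Lemma~\ref{lem:window} is familiar from the number of ties for a maximum \cite{bsw}. The proof of Theorem~\ref{thm:exact} uses the orthogonal decomposition of Hoeffding \cite{hoeffding}.

\section{Window hashing}\label{sec:window}
The universe $\Omega$ is countably infinite unless stated otherwise. All hashed sets are finite and nonempty. For two sets $S,T$ with union $U$, we write
\[
J=\frac{|S\cap T|}{|U|},\qquad \alpha=\frac{|S\setminus T|}{|U|},\qquad \beta=\frac{|T\setminus S|}{|U|},
\]
so that $J+\alpha+\beta=1$.

\begin{definition}
Let $q\ge2$. A \emph{$q$-valued hash} is a random map $h$ from sets to $\{1,\dots,q\}$. Its \emph{correlation} $\rho_h$ is defined by
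\[
\Prob[h(S)=h(T)]=\frac1q+\Big(1-\frac1q\Big)\rho_h(S,T).
\]
The hash is \emph{centered} if $\rho_h(S,T)=0$ for all disjoint $S,T$. It is a \emph{Jaccard embedding with curve $\rho$} if it is centered and $\rho_h(S,T)=\rho(J)$ for all $S,T$.
\end{definition}

No other restriction is imposed. In particular, $h(S)$ may depend on $|S|$ in any way. The $q$-valued MinHash is a Jaccard embedding with curve $\rho(J)=J$.

\subsection{Computation via hashing}
Fix $\theta\in(0,1)$ and put $\Lambda=-\ln(1-\theta)$. Give each element $e\in\Omega$ an independent Poisson process of rate one on $(0,\infty)$. Its $l$th point is the position of the \emph{token} $(e,l)$. Draw $V$ uniformly from $[0,1]$, and cut $(0,\infty)$ into the \emph{windows}
\[
\big((1-\theta)\tau_j,\ \tau_j\big],\qquad \tau_j=(1-\theta)^{j+V},\quad j\in\mathbb Z .
\]
Whether $S$ has a token in the $j$th window is a SparseHash measurement of density $1-e^{-\theta\tau_j}$.

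Let $C(S)$ be the set of tokens of $S$ in the leftmost window that contains any of them. The \emph{window hash} is
\[
h(S)=f(C(S)).
\]
Here the \emph{inner rule} $f$ is a centered $q$-valued hash on sets of tokens, independent of the positions and of $V$. We require its correlation to depend only on cardinalities, and write
\[
\rho_f(C,C')=\kappa(i,j,k),\qquad i=|C\cap C'|,\quad j=|C\setminus C'|,\quad k=|C'\setminus C|.
\]
With ideal random functions, Algorithm~\ref{alg:window} takes expected time $O(|S|)$ for fixed $\theta$ and each of the rules below.

\begin{algorithm}[h]
\begin{algorithmic}
\State \textbf{Inputs:} set $S$, parameter $\theta$, shared offset $V$, inner rule $f$
\State $p\gets$ smallest position of a token $(e,1)$ with $e\in S$
\State $\tau\gets$ right end of the window that contains $p$
\State $C\gets$ tokens $(e,l)$ with $e\in S$ and position at most $\tau$
\State \Return $f(C)$
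\end{algorithmic}
\caption{Computing a window hash}\label{alg:window}
\end{algorithm}

\subsection{Inner rules}\label{sec:rules}
We use three rules. In the first two, the tokens have independent priorities, uniform on $[0,1]$. The \emph{leader} of a set is its token of smallest priority.

\paragraph{Tilted rule.} Let $g(v)=20v^3-30v^2+12v-1$ be the Legendre polynomial of degree three on $[0,1]$. It satisfies $|g|\le1$ and is orthogonal to all polynomials of degree at most two. A token of priority $v$ receives label $1$ with probability $(1+g(v))/q$, label $2$ with probability $(1-g(v))/q$, and each other label with probability $1/q$. A set of at most three tokens outputs the label of its leader. Each larger set outputs its own independent uniform label.

\paragraph{Plurality rule.} The labels are uniform and independent of the priorities. A set outputs the label of its leader, with one exception. If it has exactly three tokens and the other two share a label, it outputs that label.

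\paragraph{Exact rule ($q=2$).} Each token independently has type $\ts$, $\tw$ or $\tm$ (strong plus, weak plus, minus), with probabilities $1/4$, $1/4$, $1/2$. A set of $n$ tokens tosses its own independent coin and outputs $\pm1$ with mean $g_n$, a symmetric function of its types. For $n\le3$, the output is $+1$ if there is an $\ts$, otherwise $-1$ if there is an $\tm$, and otherwise $+1$. The only exception is $g_3(\ts\tm\tm)=0$. The functions $g_n$ for $n\ge4$ are given in \eqref{eq:gn}. They are designed so that the correlation depends only on the sizes of the intersection and the union.

\section{Analytical results}\label{sec:theory}
\subsection{Collision probability}
MinHash, used as an inner rule, has $\kappa(i,j,k)=i/(i+j+k)$. We say that an inner rule has \emph{parameters $(x,z)$} if
\[
\kappa(1,1,0)=\tfrac12,\quad \kappa(1,2,0)=\tfrac13+x,\quad
\kappa(2,1,0)=\tfrac23-x,\quad \kappa(1,1,1)=\tfrac13+z .
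\]

\begin{lemma}\label{lem:window}
Every window hash is centered, and
\begin{equation}\label{eq:series}
\rho_h(S,T)=\sum_{n\ge1}\frac{\theta^n}{n\Lambda}\sum_{i+j+k=n}\frac{n!}{i!\,j!\,k!}\,J^i\alpha^j\beta^k\,\kappa(i,j,k).
\end{equation}
If the inner rule has parameters $(x,z)$, then
\begin{equation}\label{eq:expansion}
\rho_h(S,T)=J+\frac{\theta^3}{\Lambda}\Big[J(1-J)\big(x(1-2J)+r\big)+2(z-x)\alpha\beta J\Big],
\end{equation}
where $r=r(S,T)$ satisfies $|r|\le2\theta/(1-\theta)$.
\end{lemma}

\begin{proof}
Let $u=|U|$ and $N=|C(U)|$. Summing over the windows and averaging over $V$ gives, for $n\ge1$,
\[
\Prob[N=n]=\E\sum_{j\in\mathbb Z} e^{-u\tau_j}\frac{(u\theta\tau_j)^n}{n!}
=\frac1\Lambda\int_0^\infty e^{-u\tau}\frac{(u\theta\tau)^n}{n!}\frac{d\tau}{\tau}
=\frac{\theta^n}{n\Lambda}.
\]
Given $N=n$, the tokens of $C(U)$ belong to independent uniform elements of $U$. The numbers $(i,j,k)$ of those coming from $S\cap T$, $S\setminus T$ and $T\setminus S$ are therefore multinomial with probabilities $(J,\alpha,\beta)$.

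If $i\ge1$, then $S$ and $T$ select the same window as $U$, and the conditional correlation is $\kappa(i,j,k)$. If $i=0$, then $C(S)$ and $C(T)$ are disjoint, whether or not they lie in the same window, and the conditional correlation is zero. This proves \eqref{eq:series}, with $\kappa(0,j,k)=0$.

Replacing $\kappa(i,j,k)$ by $i/n$ in \eqref{eq:series} gives $J$. The difference $\kappa(i,j,k)-i/n$ vanishes for $n\le2$. For $n=3$ it contributes
\[
\frac{\theta^3}{\Lambda}\,J\big[x(\alpha^2+\beta^2)-xJ(1-J)+2z\alpha\beta\big].
\]
Since $\alpha^2+\beta^2=(1-J)^2-2\alpha\beta$, this is the main term of \eqref{eq:expansion}. For $n\ge4$, the difference has absolute value at most $2$ and vanishes unless $0<i<n$. That event has probability at most $\E[i(n-i)]/(n-1)=nJ(1-J)$. These terms contribute at most $2J(1-J)\Lambda^{-1}\sum_{n\ge4}\theta^n$ in absolute value, which gives the bound on $r$.
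\end{proof}

\begin{lemma}\label{lem:rules}
The tilted and plurality rules are centered. Their parameters are $(-c,2c)$ and $(c',0)$ respectively, where $c=1/(315q(q-1))$ and $c'=1/(3q)$.
\end{lemma}

The proof is in Appendix~\ref{app:rules}. We may toss one coin to decide which of the two rules is used for all sets, and this averages the parameters. Give weight $w$ to the tilted rule. We will use two choices:
\begin{align}
(1-w)c'=3wc&\quad\text{gives}\quad x=z>0,\label{eq:mix1}\\
(1-w)c'=wc&\quad\text{gives}\quad x=0<z.\label{eq:mix2}
\end{align}

\subsection{Hamming distance and LSH}
For a code of $m$ independent hash values, the expected Hamming distance is $m(1-p)$, where $p$ is the collision probability. With $L$ tables, a pair becomes a candidate with probability $1-(1-p^m)^L$. All centered $q$-valued hashes therefore use the same storage and report a disjoint pair equally often. Their worst-case recall at a threshold $J_0$ is determined by the smallest correlation of a pair with $J\ge J_0$. The best possible value is
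\[
\rho_q^*(J_0)=\sup_{h\text{ centered}}\ \inf_{S,T:\,J\ge J_0}\rho_h(S,T),
\]
and MinHash shows that $\rho_q^*(J_0)\ge J_0$.

Since $1-\rho_h$ is a multiple of $\Prob[h(S)\ne h(T)]$, it obeys the triangle inequality. For disjoint sets and a centered hash, this gives
\begin{equation}\label{eq:triangle}
\rho_h(S,S\cup T)+\rho_h(T,S\cup T)\le1 .
\end{equation}

\begin{theorem}\label{thm:threshold}
For every $q\ge2$, we have $\rho_q^*(1/2)=1/2$, and $\rho_q^*(J_0)>J_0$ for every other $J_0\in(0,1)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:triangle} with $|S|=|T|$. Both pairs in it have Jaccard coefficient $1/2$, so $\rho_q^*(1/2)\le1/2$.

Let $J_0>1/2$. Use the tilted rule, with $\theta$ so small that $2\theta/(1-\theta)<c(2J_0-1)$. Here $x=-c$ and $z-x>0$. By \eqref{eq:expansion}, there is $\epsilon\in(0,1)$ such that
\[
\rho_h(S,T)\ge J+\epsilon J(1-J)\qquad\text{whenever }J\ge J_0 .
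\]
The right side increases with $J$, so it is at least $J_0+\epsilon J_0(1-J_0)$.

Let $J_0<J_1<1/2$, and use the mixture \eqref{eq:mix1}. For small $\theta$, formula \eqref{eq:expansion} gives $\rho_h\ge J+\epsilon J(1-J)$ whenever $J\le J_1$, for some $\epsilon\in(0,1)$. It also gives $\rho_h\ge J-O(\theta^2)$ uniformly over all pairs. For small $\theta$, the pairs with $J\ge J_1$ thus have $\rho_h\ge(J_0+J_1)/2$. The infimum over $J\ge J_0$ therefore exceeds $J_0$.
\end{proof}

The next result extends the comparison in Proposition 1 of \cite{sparsehash} to sets of all sizes, using one hash for all pairs.

\begin{theorem}\label{thm:finite}
Let $\Omega$ be finite and $q\ge2$. There is $\epsilon=\epsilon(|\Omega|,q)>0$ such that each of
\[
J+\epsilon\,\alpha\beta J\qquad\text{and}\qquad J+\epsilon\,J(1-J)(1-2J)
\]
is the correlation of a centered $q$-valued hash on $\Omega$. The first exceeds $J$ for every pair that is neither nested nor disjoint. Conversely, a centered hash with $\rho_h\ge J$ on all pairs has $\rho_h=J$ on all nested pairs.
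\end{theorem}

\begin{proof}
Regard $\rho_h$ and $J$ as vectors indexed by pairs of sets. There are finitely many deterministic maps, and being centered is a linear condition. The correlations of centered hashes thus form a polytope $\mathcal P$ that contains $J$. The cone
\[
\mathcal K=\{t(\rho-J):\ t\ge0,\ \rho\in\mathcal P\}
\]
is finitely generated, hence closed. It contains $\Lambda\theta^{-3}(\rho_h-J)$ for every window hash $h$. Let $\theta\to0$ in \eqref{eq:expansion}. The mixture \eqref{eq:mix2} gives $\alpha\beta J\in\mathcal K$, and the mixture \eqref{eq:mix1} gives $J(1-J)(1-2J)\in\mathcal K$. By convexity, $\Delta\in\mathcal K$ implies $J+\epsilon\Delta\in\mathcal P$ for all small $\epsilon>0$.

For the converse, let $S\subsetneq U$ and $T=U\setminus S$. The two correlations in \eqref{eq:triangle} are at least $|S|/|U|$ and $|T|/|U|$. These bounds sum to one, so both are equalities.
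\end{proof}

\subsection{Jaccard coefficient}
To estimate $J$ consistently from a Hamming distance alone, the collision probability must not depend on the set sizes. We now impose this requirement exactly, on the infinite universe. Standard ingredients already give an improvement below $1/3$: the Dice coefficient $2J/(1+J)$ is positive semidefinite \cite{gower}, so hyperplane rounding \cite{gw,charikar} applies to it.

\begin{proposition}\label{prop:gauss}
There is a one-bit Jaccard embedding with curve $\frac2\pi\arcsin\frac{2J}{1+J}$. This curve exceeds $J$ if and only if $0<J<1/3$.
\end{proposition}

\begin{proof}
Take independent Brownian motions $B_e$, $e\in\Omega$, and put
\[
X_S=\sqrt2\sum_{e\in S}\int_0^\infty \exp(-|S|\tau)\,dB_e(\tau).
\]
Then $\E X_SX_T=2|S\cap T|/(|S|+|T|)=2J/(1+J)$, so the sign of $X_S$ has the stated curve. For $J>0$, the curve exceeds $J$ exactly when $(1+J)\sin(\pi J/2)/J<2$. The left side is strictly log-concave on $(0,1]$ and equals $2$ at $1/3$ and at $1$.
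\end{proof}

Window hashing extends the range of improvement up to $1/2$.

\begin{theorem}\label{thm:exact}
For every $J_0<1/2$ there are $\epsilon>0$ and a one-bit Jaccard embedding, defined on all finite subsets of an infinite universe, whose curve satisfies
\[
\rho(J)\ge(1+\epsilon)J\qquad\text{for }0\le J\le J_0 .
\]
\end{theorem}

\noindent\textit{Sketch of the proof.} By \eqref{eq:series}, a window hash is a Jaccard embedding if $\kappa(i,j,k)$ depends only on $i$ and $j+k$. This must hold for token sets of every size. We continue the Hoeffding components of $g_3$ geometrically in the size, so that their inner products depend only on the sum of the two sizes. The resulting means stay in $[-1,1]$ except at sizes $5$, $6$ and $7$. There we add a correction of top degree, which does not change the correlation of any two distinct sets. The rule has parameters $x=z=1/24$, and \eqref{eq:expansion} applies. The complete proof is in Appendix~\ref{app:exact}.
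\medskip

The value $1/2$ in Theorem~\ref{thm:exact} is the best possible, for any alphabet.

\begin{theorem}\label{thm:limit}
Let $\rho$ be the curve of a $q$-valued Jaccard embedding on an infinite universe, and let $J_k=1-1/k$. For $k\ge1$ and rational $J\in[J_k,J_{k+1}]$,
\begin{equation}\label{eq:envelope}
\rho(J)\le J+\frac{(J-J_k)(J_{k+1}-J)}{1+J}.
\end{equation}
In particular, $\rho(J)\le J$ at $J=1/2,2/3,3/4,\dots$, and $\rho(J)\le J+1/216$ for all $J\ge1/2$.
\end{theorem}

\begin{proof}
Put $\delta(s)=1-\rho(1-s)$. The triangle inequality for $S$, $S\cup T$, $T$ gives $\delta(\alpha+\beta)\le\delta(\alpha)+\delta(\beta)$ for positive rationals with $\alpha+\beta\le1$. Hence $1=\delta(1)\le k\,\delta(1/k)$, that is, $\rho(J_k)\le J_k$.

Next, let $\varphi(t)=\rho(t/(2-t))$. Two sets of size $n$ that share $i$ elements have correlation $\varphi(i/n)$. We show that $\varphi$ is convex on the rationals. Represent the $q$ symbols by the unit vertices of a regular simplex centered at the origin, so that $\rho_h(S,T)=\E\langle h(S),h(T)\rangle$.

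For $0\le i\le n-2$, take a set $I$ of size $i$, four elements $e_0,e_1,e'_0,e'_1$, and sets $P_1,\dots,P_M$ of size $n-i-2$, all mutually disjoint. Put
\[
Y_l=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,h\big(I\cup\{e_a,e'_b\}\cup P_l\big).
\]
Then $\|Y_l\|\le4$, and for $l\ne l'$,
\[
\E\langle Y_l,Y_{l'}\rangle=4\Big[\varphi\Big(\frac{i+2}n\Big)-2\varphi\Big(\frac{i+1}n\Big)+\varphi\Big(\frac in\Big)\Big].
\]
Since $\E\|\sum_lY_l\|^2\ge0$ for every $M$, the bracket is nonnegative. This proves convexity.

Finally, the right side of \eqref{eq:envelope} equals
\[
\frac{(1+J_k+J_{k+1})J-J_kJ_{k+1}}{1+J},
\]
which is an affine function of $t=2J/(1+J)$. It is at least $\varphi(t)$ at both ends of the interval, hence on the whole interval. For $k\ge2$, the last term of \eqref{eq:envelope} is at most $(1/12)^2/(3/2)=1/216$.
\end{proof}

\section{Numerical values}\label{sec:values}
Table~\ref{tab:values} evaluates the closed formulas; we report no experiments. The equal-size curve of SparseHash, $2^{2J/(1+J)}-1$, violates \eqref{eq:envelope}. No modification of that method can therefore keep its curve for sets of all sizes.

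\begin{table}[h]
\centering\small
\caption{Correlation of one-bit hashes as a function of $J$.}\label{tab:values}
\begin{tabular}{l|cccccc}
$J$ (1-bit MinHash)&0.100&0.200&0.333&0.500&0.600&0.800\\\hline
SparseHash, one prescribed size&0.134&0.260&0.414&0.587&0.682&0.852\\
Upper bound \eqref{eq:envelope}, all sizes&0.136&0.250&0.375&0.500&0.604&0.800\\
Proposition~\ref{prop:gauss}, all sizes&0.116&0.216&0.333&0.465&0.540&0.697
\end{tabular}
\end{table}

Suppose that $J$ is estimated from $m$ independent bits by inverting a smooth increasing curve. The asymptotic variance is $(1-\rho^2)/(m\rho'^2)$. At $J=0$, Proposition~\ref{prop:gauss} reduces it from the value $1/m$ of 1-bit MinHash to $\pi^2/(16m)$, a saving of $38\%$ of the bits.

The worst-case variance cannot fall nearly as much. Theorem~\ref{thm:limit} gives $\arcsin\rho(1/2)\le\pi/6$. By the mean value theorem, the variance is at least $9/(\pi^2m)\approx0.91/m$ at some $J<1/2$.

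We have not optimized the window hashes. With the exact rule, the slope of the curve at zero is $(\theta+2\theta^2/(4-3\theta))/\Lambda$, which is about $1.012$ for $\theta=0.6$. The gains that we prove near $J=1/2$, and above it, are much smaller.

\section{Conclusion}\label{sec:conclusion}
For sets of arbitrary size, and at a fixed collision probability $2^{-b}$ on disjoint sets, $b$-bit MinHash is optimal at exactly one threshold in $(0,1)$, namely $1/2$. One-bit Jaccard embeddings can beat it on $(0,J_0]$ exactly when $J_0<1/2$.

Three questions remain open. We do not know the value of $\rho_q^*(J_0)$ for $J_0\ne1/2$. We do not know whether the domination in Theorem~\ref{thm:finite} is possible on an infinite universe. We also do not know whether a Jaccard embedding can use the small room that \eqref{eq:envelope} leaves between the points $1/2,2/3,3/4,\dots$

\appendix
\section{Appendix}
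This Appendix contains the proofs of Lemma~\ref{lem:rules} and Theorem~\ref{thm:exact}.

\subsection{Notation}
\begin{itemize}
\item A symmetric function of $d$ types is applied to a set of $d$ tokens through their types.
\item $\langle\psi,\psi'\rangle=\E[\psi\psi']$, where the types are independent with the law given in Section~\ref{sec:rules}.
\item A symmetric function $\psi$ is \emph{degenerate} if its mean over any one argument is zero, that is,
\[
\psi(\ts,\cdot)+\psi(\tw,\cdot)+2\psi(\tm,\cdot)=0 .
\]
Degenerate functions of two different sets of tokens are uncorrelated.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:rules}}\label{app:rules}
Under either rule, the outputs of disjoint sets are independent. A rule is therefore centered if each output is uniform.

\paragraph{Tilted rule.} The priority of the leader of $n\le3$ tokens has density $n(1-v)^{n-1}$, which is orthogonal to $g$. Its label is thus uniform. Larger sets have uniform outputs by definition.

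Two distinct tokens with priorities $v,v'$ have equal labels with probability $1/q+2g(v)g(v')/q^2$. Two sets have the same leader with probability $i/(i+j+k)$. Otherwise the leader of their union lies in just one of them. For sets of at most three tokens, this gives
\[
\kappa(i,j,k)=\frac{i}{i+j+k}+\frac{2}{q(q-1)}\big[I(j,i+k)+I(k,i+j)\big],
\]
where $I(0,b)=0$ and, for $a\ge1$,
\[
I(a,b)=\iint_{0<v<v'<1}a(1-v)^{a-1}\,b(1-v')^{b-1}\,g(v)g(v')\,dv\,dv' .
\]
Let $G(v)=\int_0^vg$, so that $G(0)=G(1)=0$. Then $I(1,1)=\int_0^1gG=0$. Integration by parts gives
\[
I(1,2)=-I(2,1)=\int_0^12(1-v)g(v)G(v)\,dv=\int_0^1G^2=\frac1{630}.
\]
For the last value, note that $G=(p_4-p_2)/14$, where $p_d$ is the Legendre polynomial of degree $d$ on $[0,1]$ and $\int_0^1p_d^2=1/(2d+1)$. It follows that
\[
\kappa(1,1,0)=\tfrac12,\quad\kappa(1,2,0)=\tfrac13-c,\quad\kappa(2,1,0)=\tfrac23+c,\quad\kappa(1,1,1)=\tfrac13+2c .
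\]

\paragraph{Plurality rule.} The outputs are uniform by symmetry among the labels. On sets of one or two tokens the rule is MinHash, so $\kappa(1,1,0)=1/2$ and $\kappa(1,1,1)=1/3$.

On a triple, the rule differs from MinHash when the other two tokens share a label different from the leader's. This event has probability $(q-1)/q^2$ and is independent of the priorities. On this event, the triple collides with a proper subset exactly when the subset omits the leader. Under MinHash, it would collide exactly when the subset contains the leader.

The conditional collision probability therefore rises by $1/3$ for a single token and falls by $1/3$ for a pair. The correlations change by
\[
\pm\frac{q}{q-1}\cdot\frac{q-1}{q^2}\cdot\frac13=\pm\frac1{3q}.
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We first complete the definition of the exact rule. On the types $(\ts,\tw,\tm)$, we have $g_1=(1,1,-1)$, and we put $\psi_1=(1,0,-1/2)$. Define two symmetric functions of two types by
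\[
\begin{array}{c|rrrrrr}
&\ts\ts&\ts\tw&\tw\tw&\ts\tm&\tw\tm&\tm\tm\\\hline
\text{probability}&1/16&1/8&1/16&1/4&1/4&1/4\\
\chi&-1&0&1&1/2&-1/2&0\\
\psi_2&-1/2&1/4&0&1/8&-1/8&0
\end{array}
\]
Let $\psi_3$ be the function $F_3$ in Table~\ref{tab:triples}. Direct substitution shows that $g_1,\psi_1,\chi,\psi_2,\psi_3$ are degenerate and that
\begin{equation}\label{eq:g2}
g_2(\xi,\xi')=\psi_1(\xi)+\psi_1(\xi')+\chi(\xi,\xi').
\end{equation}
For a set $C$ of $n\ge3$ tokens, let $\Sigma_d(C)$ be the sum of $\psi_d$ over the subsets of $C$ of size $d$. Put
\begin{equation}\label{eq:Gn}
G_n=\Big(\frac34\Big)^{n-2}\Sigma_1+\Big(\frac12\Big)^{n-3}\Sigma_2+\Big(\frac14\Big)^{n-3}\Sigma_3 .
\end{equation}
For $n=3$, call the three terms $F_1,F_2,F_3$. They are listed in Table~\ref{tab:triples}, and their sum is the function $g_3$ of Section~\ref{sec:rules}.

\begin{table}[h]
\centering
\caption{Functions of three types. The functions $K_n$ are defined in \eqref{eq:Kn}.}\label{tab:triples}
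$\begin{array}{c|rrr|rrr}
&8F_1&8F_2&8F_3&384K_5&256K_6&2048K_7\\\hline
\ts\ts\ts&18&-12&2&390&266&2128\\
\ts\ts\tw&12&0&-4&420&284&2128\\
\ts\tw\tw&6&4&-2&370&222&1512\\
\tw\tw\tw&0&0&8&240&80&280\\
\ts\ts\tm&9&-2&1&355&213&1512\\
\ts\tw\tm&3&2&3&305&151&896\\
\tw\tw\tm&-3&-2&-3&-305&-151&-896\\
\ts\tm\tm&0&2&-2&20&20&154\\
\tw\tm\tm&-6&-2&0&-350&-202&-1358\\
\tm\tm\tm&-9&0&1&-375&-233&-1666
\end{array}$
\end{table}

For $n\in\{5,6,7\}$, define the \emph{excess} of a configuration without $\tm$ to be $\max(G_n-1,0)$. Consider a configuration with $\mu$ tokens of type $\tm$. Let $\nu_n$ be $(-1)^{\mu+1}$ times the average excess over the $2^\mu$ ways of replacing each $\tm$ by $\ts$ or $\tw$. Then $\nu_n(\tm,\cdot)=-(\nu_n(\ts,\cdot)+\nu_n(\tw,\cdot))/2$, so $\nu_n$ is degenerate. For all other $n$, put $\nu_n=0$. We define
\begin{equation}\label{eq:gn}
g_n=G_n+\nu_n\qquad(n\ge3).
\end{equation}

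\begin{lemma}\label{lem:bounded}
For every $n$, we have $|g_n|\le1$.
\end{lemma}

\begin{proof}
The cases $n\le2$ hold by definition. A subset of size $d\le3$ lies in a fraction $\binom3d/\binom nd$ of the triples of $C$. Hence $G_n$ is the average, over these triples, of
\begin{equation}\label{eq:Kn}
K_n=\sum_{d=1}^3\lambda_{n,d}F_d,\qquad
\lambda_{n,d}=\frac{\binom nd}{\binom3d}\Big(1-\frac d4\Big)^{n-3}.
\end{equation}
For $n=3,4$, all $\lambda_{n,d}$ equal $1$. Then $K_n=g_3$, and the claim follows.

\medskip\noindent\emph{The case $n\ge8$.} The coefficients are nonincreasing in $n$, because
\[
\frac{\lambda_{n+1,d}}{\lambda_{n,d}}=\frac{1-d/4}{1-d/(n+1)}\le1 .
\]
At $n=8$ they equal $81/128$, $7/24$ and $7/128$. With these values, the negative terms of \eqref{eq:Kn} sum to at least $-1$ in every row of Table~\ref{tab:triples}. The positive terms sum to at most $1$ in every row except the first. In the first row,
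\[
K_n(\ts\ts\ts)=n(3/4)^{n-2}-\tbinom n2\,2^{2-n}+\tbinom n3\,4^{2-n}.
\]
This equals $729/512-7/16+7/512=1$ for $n=8$, and it is below $0.93$ for $n=9,10$. For $n\ge11$, its positive terms sum to at most $11(3/4)^9+7/512<1$. Thus $|K_n|\le1$.

\medskip\noindent\emph{The cases $n=5,6,7$.} The coefficients are $(45,40,30)/48$, $(27,20,10)/32$ and $(189,112,35)/256$ respectively. They give the last three columns of Table~\ref{tab:triples}. Let $\omega$ be the number of tokens of type $\tw$. For $\mu=0$, averaging over triples gives
\[
\begin{array}{c|rrrrrrr}
\omega&0&1&2&3&4&5&6\\\hline
3840\,G_5&3900&4080&4020&3720&3180&2400&\\
5120\,G_6&5320&5500&5360&4900&4120&3020&1600
\end{array}
\]
The excess is therefore nonzero only for $\omega=0,1,2$. There it equals $(60,240,180)/3840$ for $n=5$ and $(200,380,240)/5120$ for $n=6$. Since also $K_7\le2128/2048$, we obtain
\[
|\nu_5|\le\frac{240}{3840},\qquad|\nu_6|\le\frac{19}{256},\qquad|\nu_7|\le\frac{80}{2048}.
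\]
Note that $G_n>-1$ for all three sizes. We now distinguish four cases.

\begin{itemize}
\item \emph{$\mu=0$.} Here $g_n=\min(G_n,1)\in[-1,1]$.

\item \emph{$\mu=1$.} Here $\nu_n\ge0$, so only the upper bound needs checking.

For $n=5$ and $\omega=0,\dots,4$, the values of $3840\,G_5$ are $3690$, $3630$, $2850$, $1350$, $-870$. Those of $3840\,\nu_5$ are $150$, $210$, $90$, $0$, $0$. Each sum is at most $3840$.

For $n=6$ and $\omega=0$, we have $5120\,g_6=4790+290<5120$. For $\omega\ge1$, at least four triples contain both $\tm$ and $\tw$, so
\[
5120\,g_6\le10\cdot284+6\cdot213+4\cdot151+380=5102 .
\]
For $n=7$, we have $2048\,g_7\le(20\cdot2128+15\cdot1512)/35+80=1944$.

\item \emph{$\mu\ge3$ odd.} Again $\nu_n\ge0$. At least one third of the triples contain two or more $\tm$, and $K_n\le0.08$ on these. On all triples, $K_n\le1.11$. Hence $g_n\le0.77+0.08<1$.

\item \emph{$\mu\ge2$ even.} Here $\nu_n\le0$. At most $2/7$ of the triples contain no $\tm$, and $K_n\le0.925$ on the others. Hence $g_n\le\frac27\cdot1.11+\frac57\cdot0.925<1$.

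For the lower bound, $256\,g_6\ge-233-19$ and $2048\,g_7\ge-1666-80$. For $n=5$ we have $\mu\le4$, so at most four of the ten triples are $\tm\tm\tm$. Therefore
\[
3840\,g_5\ge-4\cdot375-6\cdot350-240=-3840 .
\]
\end{itemize}
This covers all configurations.
\end{proof}

Lemma~\ref{lem:bounded} shows that the coins of the exact rule exist. We next compute its correlation.

\begin{lemma}\label{lem:hankel}
Let $C\ne C'$ be sets of tokens, with $i=|C\cap C'|$ and $\sigma=|C|+|C'|$. The exact rule satisfies
\begin{equation}\label{eq:kappa}
\rho_f(C,C')=\frac i2\Big(\frac34\Big)^{\sigma-3}+\binom i2\,2^{1-\sigma}+\binom i3\,4^{6-\sigma}\langle\psi_3,\psi_3\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Write $a=|C|$ and $b=|C'|$. The two sets toss different coins, so $\rho_f(C,C')=\E[g_a(C)g_b(C')]$. By \eqref{eq:g2}--\eqref{eq:gn},
\[
g_a(C)=\sum_{d\ge1}\ \sum_{D\subseteq C,\ |D|=d}\psi_{a,d}(D),
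\]
where each $\psi_{a,d}$ is degenerate. The nonzero components are
\begin{align*}
\psi_{1,1}&=g_1,&\psi_{a,1}&=(3/4)^{a-2}\psi_1&&(a\ge2),\\
\psi_{2,2}&=\chi,&\psi_{a,2}&=2^{3-a}\psi_2&&(a\ge3),\\
&&\psi_{a,3}&=4^{3-a}\psi_3&&(a\ge3),\\
&&\psi_{a,a}&=\nu_a&&(a=5,6,7).
\end{align*}
Only equal subsets $D$ contribute to the expectation, so
\[
\rho_f(C,C')=\sum_{d=1}^i\binom id\langle\psi_{a,d},\psi_{b,d}\rangle .
\]
No term has $a=b=d$, since that would force $C=C'$. In particular, the functions $\nu_a$ contribute nothing, and neither $\langle g_1,g_1\rangle$ nor $\langle\chi,\chi\rangle$ occurs.

From the definitions,
\[
\langle g_1,\psi_1\rangle=\frac12,\qquad\langle\psi_1,\psi_1\rangle=\frac38,\qquad
\langle\chi,\psi_2\rangle=\frac1{16},\qquad\langle\psi_2,\psi_2\rangle=\frac1{32}.
\]
For $d=1$, the inner product is thus $\frac12(3/4)^{a+b-3}$, whether or not one of the sizes is $1$. For $d=2$, it is $2^{1-a-b}$, whether or not one of the sizes is $2$. For $d=3$, it is $4^{6-a-b}\langle\psi_3,\psi_3\rangle$.
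\end{proof}

\subsubsection*{Conclusion of the proof of Theorem~\ref{thm:exact}}
Formula \eqref{eq:kappa} vanishes for $i=0$, so the exact rule is centered. Since $\sigma=2i+j+k$ and $\kappa(i,0,0)=1$, the value $\kappa(i,j,k)$ depends only on $i$ and $n=i+j+k$. Call it $\kappa_n(i)$. Summing over $j$ and $k$ in \eqref{eq:series} gives
\[
\rho_h(S,T)=\sum_{n\ge1}\frac{\theta^n}{n\Lambda}\sum_{i=1}^n\binom niJ^i(1-J)^{n-i}\kappa_n(i).
\]
This depends on $J$ alone, so the window hash is a Jaccard embedding.

By \eqref{eq:kappa}, we have $\kappa_2(1)=1/2$, $\kappa_3(1)=3/8$ and $\kappa_3(2)=9/16+1/16=5/8$. The rule therefore has parameters $x=z=1/24$, and \eqref{eq:expansion} yields
\[
\rho(J)\ge J+\frac{\theta^3}{\Lambda}\,J(1-J)\Big(\frac{1-2J}{24}-\frac{2\theta}{1-\theta}\Big).
\]
Choose $\theta$ with $48\theta/(1-\theta)<1-2J_0$. On $[0,J_0]$, the last factor is bounded below by a positive constant, and $1-J\ge1/2$. Hence $\rho(J)\ge(1+\epsilon)J$ on this interval, for some $\epsilon>0$.\qed

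\end{document}
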